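# Exact Depth Rates for Greedy Decision Trees via Entropic Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy decision tree learners are boosting algorithms. Since the work of Kearns and Mansour, their guarantees have been strongest for the square-root splitting criterion, weaker for information gain and weakest for the Gini index. These guarantees are upper bounds, and they leave open whether the criteria really differ. We show that they do, by finding the worst-case depth each needs to reach error $\epsilon$ from weak hypotheses of advantage $\gamma$, including the leading constant. For small $\gamma$ the three depths are about $\ln(1/\epsilon)/(2\gamma^2)$, $\ln^2(1/\epsilon)/(16\gamma^2)$ and $1/(16\gamma^2\epsilon)$. For a general smooth criterion, we show that one curvature constant decides whether the error decays at an AdaBoost-like rate, and that the square root is the only criterion to maximize it. We also determine, up to constants, the trade-off between depth and a criterion's sensitivity to one example.

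## 1 Introduction

A top-down tree learner splits each node with the test that most reduces some entropy of the labels. CART [2] uses the Gini index, and ID3 and C4.5 [3] are built on Shannon entropy. Kearns and Mansour [1] proved that these procedures amplify weak hypotheses to any accuracy. They obtained a much better bound for a third entropy, $\sqrt{q(1-q)}$, and their ranking has since guided the design of splitting criteria [4, 6]. As far as we know, no lower bound has shown that Gini or information gain is slower than the square root at boosting a binary target.

We settle this question for the depth of the tree, which is the number of rounds of boosting. Depth also bounds the cost of a prediction and the number of passes over the data, and it is commonly capped in practice.

### 1.1 Boosting With Greedy Decision Trees

Let $X$ be a finite set with a distribution $P$, a target $f:X\to\{0,1\}$ and a class of *tests* $\mathcal H\subseteq\{0,1\}^X$. Fix $\gamma\in(0,\frac12)$ and put $p:=\frac12+\gamma$. We call $(X,P,f,\mathcal H)$ a *$\gamma$-instance* if it satisfies the usual weak hypothesis assumption: for every distribution $Q$ on $X$, some $h\in\mathcal H$ has $Q(h=f)\ge p$. Throughout, $\bar t:=1-t$.

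An *entropy* is a continuous $G:[0,1]\to\mathbb R$ with $G(0)=0$ and $G(q)=G(\bar q)$, for which $g:=-G''$ is continuous and positive on $(0,1)$.

A *node* is a subset of $X$. If its positive and negative examples have masses $a$ and $b$, it has mass $w=a+b$, class fraction $q=a/w$ and *impurity* $\Phi(a,b):=wG(q)$, with $\Phi(0,0):=0$. It is *pure* if $ab=0$. A test that equals 1 on a fraction $u$ of the positive mass and a fraction $v$ of the negative mass has *gain*
$$\Phi(a,b)-\Phi(ua,vb)-\Phi(\bar ua,\bar vb).$$

**Definition 1 (Greedy trees and their depth).** The tree $T_0$ has the single leaf $X$. The tree $T_{d+1}$ is obtained by splitting every impure leaf of $T_d$ with a test of largest gain at that leaf. The *error* of a tree is the sum of $\min(a,b)$ over its leaves. Let $\mathrm{err}_G(\gamma,d)$ be the supremum of the error of $T_d$ over all $\gamma$-instances and tie-breaking rules, and let
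$$D_G(\gamma,\epsilon):=\min\{d:\mathrm{err}_G(\gamma,d)\le\epsilon\}.$$

Splitting never increases the error. A tree of depth $d$ made of greedy splits, grown in any order and then pruned in any way, is a subtree of some $T_d$. Lower bounds on $D_G$ therefore apply to all of these variants.

**Theorem 1 (Greedy trees boost [1]).** *Suppose each step splits the leaf with the largest available gain. Then error $\epsilon$ is reached after $(1/\epsilon)^{O(1/(\gamma^2\epsilon^2))}$ splits for the Gini index, $(1/\epsilon)^{O(\log(1/\epsilon)/\gamma^2)}$ splits for Shannon entropy, and $(1/\epsilon)^{O(1/\gamma^2)}$ splits for the square root.*

### 1.2 Contributions

Table 1 gives our results for the three classical criteria. Each entry is both an upper and a lower bound.

| Criterion | $G(q)$ | $D_G(\gamma,\epsilon)$ |
|---|---|---|
| Gini index | $q\bar q$ | $\dfrac{1-4\gamma^2}{16\gamma^2\epsilon}$ |
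| Information gain | $-q\ln q-\bar q\ln\bar q$ | $\dfrac{\ln^2(1/\epsilon)}{4\gamma\ln(p/\bar p)}$ |
| Square root | $\sqrt{q\bar q}$ | $\dfrac{2\ln(1/\epsilon)}{-\ln(1-4\gamma^2)}$ |

*Table 1: Worst-case depth for each fixed $\gamma\in(0,\frac12)$, up to a factor $1+o(1)$ as $\epsilon\to0$.*

These rates are cases of results about general entropies. We find the best constant in an error bound of the form $e^{-\kappa\gamma^2d}$ for every entropy (Theorem 2), and show that only the square root attains AdaBoost's constant (Theorem 3). When the constant is zero and $g$ follows a power law at the boundary, we find the exact slower rate (Theorem 4). This also determines the size of trees grown level by level (Corollary 1).

We then show that small depth forces high sensitivity, and give criteria that attain the trade-off (Theorem 5). Finally, fully grown Gini trees on $m$ examples have worst-case depth of order $\sqrt m/\gamma$ for large $m$ (Theorem 6).

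Our lower bounds concern depth under any order of growth, and size under level-by-level growth. They do not show that the split counts in Theorem 1 are tight for best-first growth.

### 1.3 Related Work

The framework, and the use of total impurity as a potential, come from Kearns and Mansour [1]. Summing their one-node estimates over a level gives upper bounds of the orders in Table 1. The new parts of that table are the lower bounds that separate the criteria and the matching constants. The lower bound in [1] holds for all decision trees, so it cannot separate criteria. Dietterich, Kearns and Mansour [4] compare the criteria experimentally. Nock and Nielsen [5] reach almost the same ranking from the computational difficulty of minimizing each criterion. Our bounds are unconditional and concern the error of the greedy algorithm itself.

The upper bounds have been extended to many classes [7], private learning [6, 8], noisy data [9] and other model classes [10]. Nock and Henecka [6] observe that criteria with better guarantees are more sensitive to single examples, and propose a family that interpolates between the extremes. Blanc, Lange and Tan [11, 12] prove size lower bounds under the uniform distribution. These hold for all criteria at once.

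Our benchmark is the $e^{-2\gamma^2d}$ error bound of AdaBoost [13], whose link to the square root appears in [14]. We use Savage's representation of an entropy by a proper loss [15]. Expressing a learning rate as an infimum of a curvature ratio has a precedent in the formula for the mixability constant [16]. Our hard instances exploit the tendency of trees to cut off small pieces, known as end-cut preference [2].

## 2 Gains and Chains via Proper Losses

This section gives the two tools behind our results. The first identifies the smallest gain that the weak hypothesis assumption allows. The second makes the greedy algorithm spend each round on a small pure set that barely beats this gain.

### 2.1 Definitions and Notation

The partial derivatives of $\Phi$ with respect to $a$ and $b$ are
$$\ell_1(q):=G(q)+\bar qG'(q),\qquad \ell_0(q):=G(q)-qG'(q).$$
They form the proper loss with Bayes risk $G$ [15]. Both are positive by strict concavity. They satisfy $\ell_1'=-\bar qg<0$, $\ell_0'=qg>0$ and $\ell_0(\bar q)=\ell_1(q)$. Since $G$ lies below its tangents,
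$$\Phi(a,b)\le a\ell_1(r)+b\ell_0(r)\quad\text{for all }r\in(0,1),\tag{1}$$
with equality when $r=a/(a+b)$.

Suppose a test cuts a pure set of label $y$ and mass $m$ from an impure node. Its gain is strictly increasing in $m$, and (1) with $r=q$ shows that
$$\text{gain}\ \ge\ m\,\ell_y(q).\tag{2}$$

We say that $G$ has *order* $\beta>0$ if $g(q)\sim cq^{\beta-2}$ as $q\to0$, for some $c>0$.

**Example 1 (Orders).** The Gini index has order 2, Shannon entropy has order 1, and the square root has order $\frac12$. The Tsallis entropy $(q^\beta+\bar q^\beta-1)/(1-\beta)$ has order $\beta$.

### 2.2 The Smallest Gain and How to Force It

Consider a test that is correct on exactly a fraction $p$ of each class. Its gain per unit mass is
$$\Gamma(q):=G(q)-\Phi(pq,\bar p\bar q)-\Phi(\bar pq,p\bar q).$$
The function $\Gamma$ is continuous and symmetric, positive on $(0,1)$, and zero at the endpoints. The class $\mathcal H$ need not contain such a test, but it always contains one that is at least as good.

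**Lemma 1.** *In a $\gamma$-instance, take disjoint impure nodes with masses $w_i$ and class fractions $q_i$. Some single test has total gain at least $\sum_iw_i\Gamma(q_i)$ on these nodes.*

The argument in [1] applies the weak hypothesis assumption with the two classes weighted equally. We take the weights from the proper loss, which makes the bound exact. If $Y_d$ denotes the total impurity of the leaves of $T_d$, Lemma 1 gives
$$Y_d-Y_{d+1}\ \ge\sum_{\text{leaves of }T_d}w\,\Gamma(q).\tag{3}$$

**Definition 2 (Chains).** Let $Z$ be a finite labelled probability space with disjoint pure subsets $C_1,\dots,C_d$, called *cells*. Let $B_1,\dots,B_d$ satisfy $C_j\subseteq B_j\subseteq C_1\cup\dots\cup C_j$. Put $R_j:=Z\setminus(C_1\cup\dots\cup C_j)$, with parameters $a_j,b_j,w_j,q_j$, and suppose $R_d$ is impure. These sets form a *$\gamma$-chain* if, at each node $R_{j-1}$, the gain of the indicator of $B_j$ strictly exceeds both $w_{j-1}\Gamma(q_{j-1})$ and the gain of every $B_n$ with $n>j$.

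**Lemma 2.** *For every $\gamma$-chain of length $d$ there is a $\gamma$-instance on which, under any tie-breaking rule, the only impure leaf of $T_d$ has class masses $(a_d,b_d)$. Hence $\mathrm{err}_G(\gamma,d)\ge\min(a_d,b_d)$.*

Both lemmas are proved in Appendix A.1. In the instances of Lemma 2, the tests can be read as Boolean features and the target as a majority of some of them.

Lemma 1 supplies one test for all leaves, and a chain has only one impure leaf. Theorems 2–5 therefore also hold for *oblivious* trees, which use one test per level, chosen to maximize the total gain. For Shannon entropy this is forward feature selection by conditional mutual information, and $D_G$ counts the features selected.

## 3 Properties of Splitting Criteria

We first characterize the entropies that boost at an AdaBoost-like rate. We then find the rates of the standard entropies that do not.

### 3.1 Curvature Determines the Exponential Rate

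**Definition 3 (Boosting constant).** For an entropy $G$, let
$$\kappa_G(q):=\frac{8q^2\bar q^2g(q)}{G(q)},\qquad\kappa(G):=\inf_{0<q<1}\kappa_G(q).$$

Like the greedy tree itself, these quantities do not change when $G$ is rescaled.

**Theorem 2.** *Let $G$ be any entropy.*

*(a) For all $\gamma$ and $d$, $\ \mathrm{err}_G(\gamma,d)\le\frac12e^{-\kappa(G)\gamma^2d}$.*

*(b) Let $q^*\in(0,\frac12]$, $k>\kappa_G(q^*)$ and $0<\rho<q^*$. There is a $\gamma_0>0$ such that $\mathrm{err}_G(\gamma,d)\ge\rho\,e^{-k\gamma^2d}$ for all $\gamma\le\gamma_0$ and all $d$.*

The proof is in Appendix A.2. It follows that a bound of the form $Ce^{-k\gamma^2d}$ holds for all $\gamma$ and $d$ if and only if $k\le\kappa(G)$. The infimum appears because an instance can hold the class fraction near any value for as long as it likes.

**Example 2.** For $G=(q\bar q)^\beta$ with $0<\beta\le1$, put $t=2q-1$. Then
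$$\kappa_G(q)=4\beta(1-t^2)+8\beta\bar\beta t^2,$$
so $\kappa(G)=\min(4\beta,8\beta\bar\beta)$.

### 3.2 The Square Root Is the Only Optimal Entropy

In Example 2 the constant is largest at $\beta=\frac12$. The same is true among all entropies.

**Theorem 3.** *Every entropy has $\kappa(G)\le2$, with equality if and only if $G$ is a multiple of $\sqrt{q\bar q}$. For that entropy,*
$$\mathrm{err}_G(\gamma,d)\le\tfrac12(1-4\gamma^2)^{d/2},$$
*with equality for every even $d$.*

The proof is also in Appendix A.2. Together with Theorem 2(b), it shows that every other entropy has a strictly smaller worst-case error exponent once $\gamma$ is small.

### 3.3 Exact Rates for Information Gain and Gini

If $G$ has order $\beta<1$, integrating $g$ twice gives $G(q)\sim cq^\beta/(\beta\bar\beta)$. Then $\kappa_G(q)\to8\beta\bar\beta$ as $q\to0$, so $\kappa(G)>0$ and logarithmic depth suffices. For $\beta\ge1$ the behaviour changes. Define
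$$I_1:=2\gamma\ln\frac p{\bar p},\qquad I_\beta:=\frac{p^\beta\bar p^{1-\beta}+\bar p^\beta p^{1-\beta}-1}{\beta(\beta-1)}\quad(\beta>1).$$
Here $I_1$ is the KL divergence between coins of bias $p$ and $\bar p$, and $I_2=8\gamma^2/(1-4\gamma^2)$ is half their $\chi^2$ divergence.

**Theorem 4.** *Let $g(q)\sim cq^{\beta-2}$ with $\beta\ge1$, and fix $\gamma\in(0,\frac12)$. As $\epsilon\to0$,*
$$D_G(\gamma,\epsilon)\sim\Lambda(\epsilon):=\begin{cases}\dfrac{\ln^2(1/\epsilon)}{2I_1}&\text{if }\beta=1,\\[3mm]\dfrac{G'(0)\,\epsilon^{1-\beta}}{c(\beta-1)I_\beta}&\text{if }\beta>1.\end{cases}$$

The proof is in Appendix A.3. The cause is visible at a nearly pure node. Under the Gini index, a pure set holding a fraction of order $\gamma^2q$ of the minority class already beats a weak hypothesis. Under information gain the fraction is of order $\gamma^2/\ln(1/q)$. In the hard instances almost all the mass travels down the whole chain, so the lower bound also holds for the mean depth of an example.

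**Corollary 1.** *Under the assumptions of Theorem 4, grow $T_0,T_1,\dots$ until the error is at most $\epsilon$. The worst-case number of leaves is $2^{(1+o(1))\Lambda(\epsilon)}$.*

For level-by-level growth, information gain thus needs quasi-polynomially many leaves in $1/\epsilon$, and Gini needs exponentially many.

### 3.4 Trading Depth Against Sensitivity

Define the *sensitivity* of $G$ at scale $\epsilon<\frac12$ by
$$S_G(\epsilon):=\frac{G(\epsilon)}{\epsilon\,G(1/2)}\ \ge\ 2.$$
For a sample of size $m$, the quantity $S_G(1/m)$ measures how much one example can change the impurity. It governs the noise needed to select splits privately [6]. It is of order $1$ for Gini, $\ln m$ for Shannon entropy and $\sqrt m$ for the square root.

**Theorem 5.** *Let $0<\epsilon<\frac12$ and $L:=\ln\frac1{2\epsilon}$. Every entropy satisfies*
$$\liminf_{\gamma\to0}\ \gamma^2D_G(\gamma,\epsilon)\ \ge\ \frac{L^2}{16\ln S_G(\epsilon)}.$$
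*Conversely, for $0<\theta\le\frac12$, the entropy $G=(q\bar q)^{1-\theta}$ has $S_G(\epsilon)\le4e^{\theta L}$ and $D_G(\gamma,\epsilon)\le\lceil L/(4\theta\gamma^2)\rceil$ for all $\gamma$.*

The proof is in Appendix A.4. The two bounds agree up to an absolute constant whenever $\theta\ge1/L$.

Taking $\epsilon=1/m$ and $\theta=1/L$ gives a criterion with constant sensitivity, like Gini, and depth $O(\gamma^{-2}\ln^2m)$, like information gain. The family in [6] has sensitivity of order $1+\alpha\sqrt m$ and a depth guarantee of order $\ln m/(\alpha\gamma^2)$, for a parameter $\alpha\in(0,1]$. At constant sensitivity that guarantee is of order $\gamma^{-2}\sqrt m\ln m$.

### 3.5 Fully Grown Trees

Now let $P$ be uniform on $m$ examples, and grow the tree until every leaf is pure. An error below $1/m$ is zero. For fixed $\gamma$, the depth is therefore $O(\ln m)$ for the square root and $O(\ln^2m)$ for information gain. For Gini, the rate also reflects the fact that a cell must contain a whole example.

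**Theorem 6.** *Let $\gamma\le\frac18$ and $m\ge\gamma^{-2}$. The largest depth of a fully grown Gini tree, over $\gamma$-instances uniform on $m$ examples and over tie-breaking rules, lies between*
$$\frac{\sqrt m-12}{10\gamma}\qquad\text{and}\qquad\frac{\sqrt m}\gamma+\frac{\ln m}{\gamma^2}.$$

The proof is in Appendix A.5. In the lower bound, nine tenths of the examples reach the stated depth.

## 4 Conclusions and Open Questions

Under the weak hypothesis assumption, the square root, information gain and Gini need depths that are logarithmic, squared-logarithmic and linear in $1/\epsilon$, respectively. The difference comes from how much each entropy pays for a small pure set, compared with a weak hypothesis.

### 4.1 What Is the Exponent at a Fixed Advantage?

Theorems 3 and 4 are sharp for every $\gamma$. For other entropies, Theorem 2 identifies the exponent only as $\gamma\to0$, and the lower bound in Theorem 5 uses the same limit. At fixed $\gamma$, each cut moves the class fraction by a fixed amount, so we expect the exponent to depend on more than local curvature.

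### 4.2 Do Few Features Help?

Our chains use a separate test for each level, as happens when a categorical variable is one-hot encoded. We do not know whether the same depths can be forced by thresholds on a number of real features that does not grow with $1/\epsilon$.

## A Appendix

### A.1 Proof of Lemmas

*Proof of Lemma 1.* For an impure node with masses $(a,b)$, put
$$q^+:=\frac{pa}{pa+\bar pb}\ >\ q^-:=\frac{\bar pa}{\bar pa+pb}.$$
By (1), the two children of a test with fractions $(u,v)$ have total impurity at most
$$a\big[u\ell_1(q^+)+\bar u\ell_1(q^-)\big]+b\big[v\ell_0(q^+)+\bar v\ell_0(q^-)\big].$$
This expression is affine in $(u,v)$ and exact at $(p,\bar p)$. The gain is therefore at least
$$w\Gamma(q)+A(u-p)+A'(\bar v-p),$$
where $A:=a(\ell_1(q^-)-\ell_1(q^+))>0$ and $A':=b(\ell_0(q^+)-\ell_0(q^-))>0$.

Call the given nodes $N_i$, and let $Q$ be proportional to
$$\sum_i\big[A_i\,P(\cdot\mid N_i,f=1)+A_i'\,P(\cdot\mid N_i,f=0)\big].$$
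A test with $Q(h=f)\ge p$ satisfies $\sum_i[A_i(u_i-p)+A_i'(\bar v_i-p)]\ge0$. Summing the gain bounds proves the lemma. ∎

*Proof of Lemma 2.* For a large integer $N$, let $X$ consist of the pairs $(z,J)$ with $z\in Z$, $J\subseteq\{1,\dots,N\}$ and $|J|=\lceil pN\rceil$. Draw $J$ uniformly and independently of $z$, and let $f$ be the label of $z$. The tests are the indicators of $z\in B_j$, together with $h_1,\dots,h_N$, where $h_i=f$ if $i\in J$ and $h_i=1-f$ otherwise.

Each point is classified correctly by a fraction $p':=\lceil pN\rceil/N\ge p$ of the $h_i$. Averaging over $i$ shows that this is a $\gamma$-instance.

At the node $\{z\in R_{j-1}\}$, each $h_i$ has $(u,v)=(p',1-p')$. Its gain tends to $w_{j-1}\Gamma(q_{j-1})$ as $N\to\infty$. The tests $B_n$ with $n<j$ are constant on this node. For large $N$, therefore, $B_j$ is the unique test of largest gain there, for every $j\le d$. It splits the node into the pure set $C_j$ and $R_j$. ∎

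### A.2 Proof of Theorems 2 and 3

Let $\phi(x):=\Phi(e^{x/2},e^{-x/2})>0$. By homogeneity, $\Phi(a,b)=\sqrt{ab}\,\phi(x)$ for $x=\ln(a/b)$. Differentiating twice in $a$ gives $a^2\Phi_{aa}=\sqrt{ab}\,(\phi''-\phi/4)$. Differentiating $\Phi_a=\ell_1(q)$ gives $a^2\Phi_{aa}=-wq^2\bar q^2g(q)$. Hence
$$\frac{\phi''(x)}{\phi(x)}=\frac14-\frac{\kappa_G(q)}8,\qquad x=\ln\frac q{\bar q}.\tag{4}$$
Example 2 follows by taking $\phi=(2\cosh\frac x2)^{1-2\beta}$ and noting that $\tanh\frac x2=2q-1$. With $s:=\ln(p/\bar p)$, the definition of $\Gamma$ becomes
$$1-\frac{\Gamma(q)}{G(q)}=\sqrt{p\bar p}\ \frac{\phi(x+s)+\phi(x-s)}{\phi(x)}.\tag{5}$$
Concavity gives $\min(q,\bar q)\le G(q)/(2G(\frac12))$. Thus
$$\text{error of }T_d\ \le\ \frac{Y_d}{2G(1/2)},\qquad Y_0\le G(1/2).\tag{6}$$

*Proof of Theorem 3.* If $\kappa(G)\ge2$, then $\phi$ is concave by (4). A positive concave function on $\mathbb R$ is constant, so $G$ is a multiple of $\sqrt{q\bar q}$. For that entropy, (4) gives $\kappa_G\equiv2$ and (5) gives $1-\Gamma/G=\sqrt{1-4\gamma^2}$. The upper bound now follows from (3) and (6).

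For the lower bound, let $d=2n$ and $0<\lambda<\lambda'<1-4\gamma^2$. Start from $a_0=b_0=\frac12$ and take $B_j=C_j$. Each of the first $n$ cells takes a fraction $1-\lambda$ of the remaining positive mass. Each of the last $n$ takes a fraction $1-\lambda'$ of the remaining negative mass.

Since $\Phi=\sqrt{ab}$, these cuts have gains $(1-\sqrt\lambda)\Phi$ and $(1-\sqrt{\lambda'})\Phi$. The first exceeds the second, and both exceed $w\Gamma$. Cells of the same label have decreasing masses, so this is a $\gamma$-chain. Lemma 2 gives error at least $\lambda^n/2$. Now let $\lambda\to1-4\gamma^2$. ∎

*Proof of Theorem 2(a).* Put $\omega:=\sqrt{1/4-\kappa(G)/8}$, which lies in $[0,\frac12]$ by Theorem 3. Fix $x$ and let $y(t):=\phi(x+t)+\phi(x-t)$. Then $y'(0)=0$, and $y''\le\omega^2y$ by (4).

The function $y'\cosh\omega t-\omega y\sinh\omega t$ vanishes at $0$ and has derivative $(y''-\omega^2y)\cosh\omega t\le0$. So $y(t)/\cosh\omega t$ is non-increasing for $t\ge0$, and $y(s)\le2\phi(x)\cosh\omega s$. With $\alpha:=\frac12+\omega$, equation (5) gives
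$$1-\Gamma/G\ \le\ V:=p^\alpha\bar p^{\bar\alpha}+\bar p^\alpha p^{\bar\alpha}.$$

We bound $V$ by Pinsker's inequality for Rényi divergences [17], whose short proof we include. Let $r:=p^\alpha\bar p^{\bar\alpha}/V$, and write $\mathrm{kl}$ for the binary KL divergence. Then
$$-\ln V=\alpha\,\mathrm{kl}(r,p)+\bar\alpha\,\mathrm{kl}(r,\bar p)\ \ge\ 2\alpha(r-p)^2+2\bar\alpha(r-\bar p)^2\ \ge\ 8\alpha\bar\alpha\gamma^2=\kappa(G)\gamma^2.$$
By (3), $Y_{d+1}\le e^{-\kappa(G)\gamma^2}Y_d$, and (6) finishes the proof. ∎

*Proof of Theorem 2(b).* Choose $k_0$ with $\kappa_G(q^*)<k_0<k$. Write $G^*:=G(q^*)$ and $\ell_y^*:=\ell_y(q^*)$. All asymptotic notation below refers to $\gamma\to0$ and is uniform in $d$ and in the cell indices.

**The cells.** Start from $(a_0,b_0)=(q^*,1-q^*)$. Give $C_j$ the label $y_j=1$ if $q_{j-1}\ge q^*$, and $y_j=0$ otherwise. Give it mass
$$m_j:=k_0\gamma^2G^*w_{j-1}/\ell^*_{y_j}.$$
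Removing this cell changes the class fraction by $O(\gamma^2)$, downwards if $q_{j-1}\ge q^*$ and upwards otherwise. By induction, the cells fit and $q_j=q^*+O(\gamma^2)$ for all $j$. By the mean value theorem, the gain of $C_j$ at $R_{j-1}$ is
$$m_j(\ell^*_{y_j}+o(1))=(k_0+o(1))\,\gamma^2G^*w_{j-1}.\tag{7}$$

Now expand (5), using (4), $2\sqrt{p\bar p}=1-2\gamma^2+o(\gamma^2)$ and $s^2\sim16\gamma^2$. This gives $\Gamma(q_{j-1})=(\kappa_G(q^*)+o(1))\gamma^2G^*$. So (7) exceeds $w_{j-1}\Gamma(q_{j-1})$ for small $\gamma$.

**The tests.** To stop a later cell from being chosen early, we add a little of the opposite class to its test. Fix $\sigma>0$ with $\sigma\le\ell_0^*/\ell_1^*$ and $r:=1/(1+\sigma)\ge1-q^*$. Since $q^*\le\frac12$,
$$\Phi(\sigma,1)=\Phi(1,\sigma)=\ell_1(r)+\sigma\ell_0(r)\ >\ \sigma\ell_1^*\ \ge\ \sigma\ell_0^*.\tag{8}$$

If no cell before $C_n$ has the opposite label, let $B_n=C_n$. Otherwise, let $B_n$ consist of $C_n$ and a subset of mass $\sigma m_n$ of the last such cell. That cell is large enough because $w_j$ decreases and $\sigma\le\ell_0^*/\ell_1^*\le1$. These subsets may overlap. Only finitely many sets are involved, so $Z$ can be taken finite.

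**The order.** Consider $B_n$ at $R_{j-1}$, where $n>j$. If $C_j,\dots,C_n$ all have the same label, then $B_n\cap R_{j-1}=C_n$. As $m_n<m_j$, its gain is smaller than that of $B_j$.

Otherwise, all of $B_n$ lies in $R_{j-1}$, and its gain is
$$m_n\big[\ell^*_{y_n}+\sigma\ell^*_{1-y_n}-\Phi(1,\sigma)+o(1)\big].$$
By (8), there is an $\eta\in(0,1)$, independent of $\gamma$, such that for small $\gamma$ this is at most
$$(1-\eta)m_n\ell^*_{y_n}\le(1-\eta)k_0\gamma^2G^*w_{j-1}.$$
This is less than (7), so we have a $\gamma$-chain.

**The error.** By (7), each step multiplies $\Phi(a_j,b_j)$ by $1-(k_0+o(1))\gamma^2\ge e^{-k\gamma^2}$. Hence, for small $\gamma$,
$$\min(a_d,b_d)=\Phi(a_d,b_d)\,\frac{\min(q_d,\bar q_d)}{G(q_d)}\ \ge\ (q^*-o(1))\,e^{-k\gamma^2d}.$$
Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 4 and Corollary 1

Here $\gamma$ is fixed. Rescale $G$ so that $c=1$ if $\beta=1$, and $G'(0)=1$ if $\beta>1$. This changes neither the trees nor $\Lambda$.

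We have $G'(q)=\int_q^{1/2}g$. For $\beta=1$ this gives $\ell_1(q)\sim\ln(1/q)$ and $G(q)\sim q\ln(1/q)$ as $q\to0$. For $\beta>1$ the integral is bounded, $\ell_1(q)\to1$, and $q\ge G(q)\sim q$.

Let $\tau:=pq+\bar p\bar q$, and define $q^\pm$ as in Lemma 1, so that $\tau q^++\bar\tau q^-=q$. Taylor's formula gives
$$\Gamma(q)=\tau\int_q^{q^+}(q^+-t)g(t)\,dt+\bar\tau\int_q^{q^-}(q^--t)g(t)\,dt.$$
As $q\to0$, we have $\tau\to\bar p$, $q^+/q\to p/\bar p$ and $q^-/q\to\bar p/p$. Substituting $t=qz$ and evaluating the integrals yields
$$\Gamma(q)\sim cI_\beta q^\beta.\tag{9}$$

Let $\mu:=-1/\Lambda'$ on $(0,1)$. Explicitly, $\mu(q)=I_1q/\ln(1/q)$ for $\beta=1$, and $\mu(q)=cI_\beta q^\beta$ for $\beta>1$. In both cases $\mu$ is strictly increasing, so $\Lambda$ is convex. As $q\to0$,
$$\mu(q)\sim\frac{\Gamma(q)}{\ell_1(q)},\qquad\mu(q)=o(q),\qquad\frac{\mu(q')}{\mu(q)}\to1\ \text{ whenever }\ \frac{q'}q\to1.\tag{10}$$
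Fix $\delta\in(0,\frac13)$.

**Lower bound.** Start with a small positive mass $a_0$ and negative mass $1-a_0$. Let $B_j=C_j$ be a positive cell of mass $m_j:=(1+\delta)\mu(a_{j-1})$. Note that $a_j\le q_j\le a_j/(1-a_0)$. By (10), if $a_0$ is small enough, then for all $j$,
$$m_j<a_{j-1},\qquad m_j\ell_1(q_{j-1})>\Gamma(q_{j-1}),\qquad m_j\le(1+2\delta)\mu(a_j).$$
The masses $m_j$ strictly decrease. Together with (2), this shows that the first $d$ cells form a $\gamma$-chain, so $\mathrm{err}_G(\gamma,d)\ge a_d$.

Moreover, $\Lambda(a_j)-\Lambda(a_{j-1})\le m_j/\mu(a_j)\le1+2\delta$. Therefore
$$a_d>\epsilon\quad\text{whenever}\quad d<\frac{\Lambda(\epsilon)-\Lambda(a_0)}{1+2\delta}.\tag{11}$$
As $\delta$ is arbitrary, $\liminf_{\epsilon\to0}D_G/\Lambda\ge1$.

**Upper bound.** By symmetry, we may let $q\in[0,\frac12]$ denote the minority fraction of a leaf. Write $e_d=\sum wq$ for the error of $T_d$, and $\Delta_d:=Y_d-Y_{d+1}$. If some $Y_d$ is zero, the error is zero from then on, so we assume otherwise. We claim that there is a $y_0\in(0,1)$, independent of the instance, such that
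$$Y_d\le y_0\quad\Longrightarrow\quad\Delta_d\ge(1-3\delta)\mu(Y_d).\tag{12}$$

Suppose first that $\beta=1$. For all small $t$ and all $q\le\frac12$,
$$G(q)\le G(t)+(1+\delta)\frac{\ln(1/t)}{I_1}\,\Gamma(q).$$
For $q\le t$ this holds because $G$ is increasing. For $q>t$ it holds because $G/\Gamma\sim\ln(1/q)/I_1$ near zero, by (9), and $G/\Gamma$ is bounded on every interval $[q',\frac12]$ with $q'>0$. Take $t=Y_d^{1+\delta}$, so that $G(t)\le\delta Y_d$ when $Y_d$ is small. Averaging over the leaves and using (3) gives
$$(1-\delta)Y_d\le(1+\delta)^2\,\frac{\ln(1/Y_d)}{I_1}\,\Delta_d,$$
which implies (12).

Now suppose that $\beta>1$. Choose $t\in(0,\frac12)$ so that $\Gamma\ge(1-\delta)\mu$ and $G(q)\ge(1-\delta)q$ on $[0,t]$. Choose $M$ so that $q\le M\Gamma(q)$ on $[t,\frac12]$. Divide the leaves according to whether $q\le t$. Using (3), and Jensen's inequality for the first bound, we get
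$$Y_d\le e_d\le\Big(\frac{\Delta_d}{(1-\delta)cI_\beta}\Big)^{1/\beta}+M\Delta_d,\qquad e_d\le\frac{Y_d}{1-\delta}+M\Delta_d.\tag{13}$$
If $\Delta_d<(1-3\delta)\mu(Y_d)$, the first bound gives
$$1\le\Big(\frac{1-3\delta}{1-\delta}\Big)^{1/\beta}+McI_\beta Y_d^{\beta-1}.$$
This is false for small $Y_d$, which proves (12).

By continuity, $G\le y_0/2+M'\Gamma$ for some constant $M'$. So $\Delta_d\ge y_0/(2M')$ while $Y_d>y_0$, and $Y_d\le y_0$ after $O(1)$ rounds. Here $O(1)$ depends only on $G$, $\gamma$ and $\delta$. From then on, convexity and (12) give
$$\Lambda(Y_{d+1})-\Lambda(Y_d)\ge\Delta_d/\mu(Y_d)\ge1-3\delta.$$
For small $y$, it follows that
$$Y_d\le y\quad\text{once}\quad d\ge O(1)+\frac{\Lambda(y)}{1-3\delta}.\tag{14}$$

It remains to pass from impurity to error. For $\beta=1$, take $y=2G(\frac12)\epsilon$ and use (6), noting that $\Lambda(y)\sim\Lambda(\epsilon)$.

For $\beta>1$, average the second bound in (13) over the $n=\lceil M/\delta\rceil$ rounds starting at $d$. The errors and impurities do not increase, and the $\Delta$'s sum to at most $Y_d$. Hence
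$$e_{d+n}\le\Big(\frac1{1-\delta}+\delta\Big)Y_d\le(1+3\delta)Y_d.$$
Now take $y=\epsilon/(1+3\delta)$ in (14). In both cases, letting $\epsilon\to0$ and then $\delta\to0$ gives $\limsup_{\epsilon\to0}D_G/\Lambda\le1$. ∎

*Proof of Corollary 1.* A tree of depth $D_G$ has at most $2^{D_G}$ leaves, which gives the upper bound.

For the lower bound, use the chain above with the largest $d$ allowed by (11). Move a very small amount of negative mass from $R_d$ into $C_1=B_1$. The finitely many strict inequalities between gains still hold. Apply the construction of Lemma 2 with $N$ so large that also $N-\lceil pN\rceil\ge d$. The greedy tree still follows the chain, so $T_d$ has error above $\epsilon$.

The node $C_1$ is now impure, and the only tests that vary on it are the $h_i$. Every pattern of values of at most $d$ distinct $h_i$ has positive probability under both labels. So all descendants of $C_1$ in $T_d$ are impure, and $T_d$ has at least $2^{d-1}$ leaves. ∎

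### A.4 Proof of Theorem 5

Let $K:=\liminf_{\gamma\to0}\gamma^2D_G(\gamma,\epsilon)$, which we may assume is finite. Fix $q\in(\epsilon,\frac12]$. Theorem 2(b) gives $K\ge\ln(\rho/\epsilon)/k$ for all $\rho\in(\epsilon,q)$ and $k>\kappa_G(q)$. Thus $K>0$ and
$$\kappa_G(q)\ge\frac{\ln(q/\epsilon)}K.$$
Since $G=q\ell_1+\bar q\ell_0\ge q\ell_1$,
$$-\frac d{dq}\ln\ell_1(q)=\frac{\bar qg}{\ell_1}\ \ge\ \frac{q\bar qg}G=\frac{\kappa_G(q)}{8q\bar q}\ \ge\ \frac{\ln(q/\epsilon)}{8Kq}.$$
Integrate from $\epsilon$ to $\frac12$. Using $\ell_1(\frac12)=G(\frac12)$ and $\ell_1(\epsilon)\le G(\epsilon)/\epsilon$, we obtain $\ln S_G(\epsilon)\ge L^2/(16K)$. This is the lower bound.

For $G=(q\bar q)^{1-\theta}$, we have $S_G(\epsilon)\le(4\epsilon)^{1-\theta}/\epsilon\le4e^{\theta L}$. Example 2 gives $\kappa(G)=8\theta\bar\theta\ge4\theta$, and the depth bound follows from Theorem 2(a). ∎

### A.5 Proof of Theorem 6

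We measure mass by counting examples. For the Gini index, $\ell_1(q)=\bar q^2$. At a node of $n$ examples, a test that is not constant has gain
$$n\,q^2\bar q^2\,\frac{(u-v)^2}{\tau\bar\tau},\qquad\tau:=qu+\bar qv.\tag{15}$$
In particular, $\Gamma(q)\ge16\gamma^2q^2\bar q^2$. By Lemma 1, every greedy split satisfies $(u-v)^2\ge16\gamma^2\tau\bar\tau$ with $0<\tau<1$.

**Upper bound.** Follow any path from the root. At each step, let $e=qn$ be the size of the minority class. Let $u$, $v$ and $\tau$ be the fractions of the minority class, the majority class and the whole node that leave the path. Formula (15) still applies, by symmetry. At most $\gamma^{-2}\ln m$ steps have $\tau\ge\gamma^2$.

In any other step, $(u-v)^2\ge12\gamma^2\tau$, whereas $v\le2\tau$ gives $v^2\le4\gamma^2\tau$. So $u>v$, and $u^2\ge12\gamma^2\tau\ge12\gamma^2qu$. Hence $u\ge12\gamma^2e/m$. Such a step lowers $e$ by at least 1 and raises $1/e$ by at least $12\gamma^2/m$. No step increases $e$.

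Put $e_0:=\sqrt m/(3\gamma)$. At most $1+m/(12\gamma^2e_0)$ of these steps start with $e>e_0$, and at most $e_0$ start with $e\le e_0$. The total is at most $\sqrt m/\gamma$.

**Lower bound.** Take $a_0:=\lfloor\sqrt m/(10\gamma)\rfloor\le m/10$ positive examples and $b:=m-a_0\ge1/\gamma$ negative ones. Number each class from 1. For $t\in[0,1)$, let $h_t$ be correct on the $i$th example of either class exactly when $\lfloor t+ip\rfloor>\lfloor t+(i-1)p\rfloor$.

For uniform $t$, each example is classified correctly with probability $p$, so the weak hypothesis assumption holds. On the first $j$ examples of a class, each $h_t$ is correct $\lfloor t+jp\rfloor$ times, which is within 1 of $jp$. Add the indicator of each positive example to $\mathcal H$, and break ties among these indicators in favour of the highest number.

Consider the node that holds all the negative examples and the first $a$ positive ones, where $1/\gamma\le a\le a_0$. There, each $h_t$ has $|u-p|\le\gamma$ and $|v-\bar p|\le\gamma$. Hence $|u-v|\le4\gamma$ and $\tau\in[\frac14,\frac34]$. By (15), its gain is at most
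$$\frac{256}3\,\gamma^2\,\frac{a^2}{a+b}\,\bar q^2\ \le\ \frac{256}3\,\gamma^2\,\frac{a_0^2}m\,\bar q^2\ <\ \bar q^2.$$
By (2), removing one positive example has gain at least $\bar q^2$. The tree therefore removes positive examples one at a time while $a\ge1/\gamma$. Every negative example reaches depth at least $a_0-1/\gamma\ge(\sqrt m-12)/(10\gamma)$. ∎
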